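\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtcolorbox{mybox}[1]{
  colback=white, colframe=black, coltitle=black,
  fonttitle=\bfseries, attach title to upper, after title={:\ },
  sharp corners, boxrule=0.5pt, title={#1}
}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\textbf{A short convergence proof for the extended stepsize intervals in Adaptive Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kagawa and Yamashita enlarged two stepsize intervals arising from the Adaptive Gradient Descent of Malitsky and Mishchenko, and proved global convergence within them for convex functions with locally Lipschitz gradient.
In this paper, we give one short proof for both intervals.
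We keep a term that is usually discarded from the Lyapunov inequality, and it shows that a nonoptimal accumulation point would attract the whole sequence with vanishing stepsizes.
The lower end of the interval forbids this.
The proof uses no Lipschitz constant, no cocoercivity inequality and no uniform lower bound on the stepsizes.
As a result, it applies to every differentiable convex function that has a minimizer.
\end{abstract}

\section{Introduction}
Many tasks in statistics and machine learning reduce to minimizing a convex function $f$ over $\mathbb{R}^d$.
The basic iterative method for this problem is gradient descent,
\[
x^{k+1}=x^k-t_k\nabla f(x^k),
\]
whose behavior is governed by the stepsize $t_k$.

Each classical choice of $t_k$ has a cost.
A fixed stepsize is tuned to a global Lipschitz constant of $\nabla f$, which may be unknown or may not exist.
A line search \cite{Armijo} does without this constant but spends additional function evaluations.
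The Barzilai-Borwein (BB) stepsize \cite{BB} is cheap and often fast, but it can diverge on convex problems.

Adaptive Gradient Descent (AdGD), due to Malitsky and Mishchenko \cite{MM20,MM24}, computes $t_k$ from the last two gradients and converges when $\nabla f$ is locally Lipschitz.
Latafat, Themelis and Patrinos \cite{LTP} placed its variants in one parametric family, and Oikonomidis et al.\ \cite{OLLTP} treated locally H\"older gradients.
Ou and Themelis \cite{OT} used these rules to safeguard BB stepsizes.
With the same aim, Kagawa and Yamashita \cite{KY} turned the two rules of \cite{MM24} into intervals and raised their upper ends by means of a summable sequence.
Their main result says that, for any stepsizes in these intervals, the iterates are bounded and all accumulation points are optimal.

The purpose of this paper is to simplify the proof of that result.
The proof in \cite{KY} follows the one in \cite{MM24}, which is the simplest we know for the original rules.
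It has two halves.
The first obtains boundedness from a Lyapunov function.
The second fixes a Lipschitz constant on a ball, bounds the stepsizes from below by an induction with several cases, and repeats the first half with the cocoercivity inequality in place of convexity.
We keep the Lyapunov function of \cite{MM24} and replace the second half by a short continuity argument at a single accumulation point.
The Lipschitz assumption then becomes unnecessary.

Section 2 states the intervals and the theorem of \cite{KY}.
Section 3 contains the complete proof.
Section 4 compares it with earlier proofs and identifies the ideas that we borrow, and Section 5 concludes.

\section{Adaptive Gradient Descent and Its Stepsize Intervals}
In this section, we fix the notation and recall the result to be proved.

Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be convex and differentiable.
As in \cite{MM24,KY}, we assume throughout that the problem
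\begin{equation}\label{opt}
  \min_{x\in\mathbb{R}^d}f(x)
\end{equation}
has a solution $x^*$, and we put $f_*=f(x^*)$.
Given arbitrary $x^0\in\mathbb{R}^d$, $t_0>0$ and $\theta_0\geq0$, we consider the iteration
\begin{equation}\label{gd}
  x^{k+1}=x^k-t_kg^k,\qquad g^k=\nabla f(x^k).
\end{equation}
If $g^k=0$, the method stops at a solution, so we suppose that $g^k\neq0$ for all $k$.
We write $[a]_+=\max\{a,0\}$, and $a/0=+\infty$ for $a>0$.

The two intervals of \cite{KY} differ in one constant $c\in\{2,3\}$.
For $k\geq1$, the stepsize is chosen in the following way.
\begin{mybox}{Extended stepsize interval}
\begin{align}
  &L_k=\frac{\|g^k-g^{k-1}\|}{\|x^k-x^{k-1}\|},\qquad\theta_k=\frac{t_k}{t_{k-1}},\nonumber\\
  &l_k=\min\left\{\sqrt{\frac2c+\theta_{k-1}}\;t_{k-1},\quad\frac{\delta}{\sqrt2L_k}\right\},\nonumber\\
  &u_k=\min\left\{\sqrt{\frac2c+\theta_{k-1}}\;t_{k-1},\quad
  \sqrt{\frac{1+\gamma_k/\|x^k-x^{k-1}\|^2}{[2t_{k-1}^2L_k^2-(c-2)]_+}}\;t_{k-1}\right\},\nonumber\\
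  &t_k\in[l_k,u_k].\label{step}
\end{align}
The parameters satisfy $\delta\in(0,1)$, $\gamma_k\geq0$ and $\sum_{k=1}^\infty\gamma_k<\infty$.
\end{mybox}

For $c=2$, the second entry of $u_k$ equals $L_k^{-1}\sqrt{\frac12(1+\gamma_k/\|x^k-x^{k-1}\|^2)}$, and \eqref{step} is the extended interval for AdGD-1 in \cite{KY}.
For $c=3$, it is the extended interval for AdGD-2.
In both cases $0<l_k\leq u_k<\infty$.
The choice $\gamma_k=0$, $t_k=u_k$ gives the two rules of \cite{MM24}, and projecting the BB stepsize onto $[l_k,u_k]$ gives the methods proposed in \cite{KY}.

\begin{theorem}[{\cite[Theorems 3 and 4]{KY}}]\label{known}
Assume that $\nabla f$ is locally Lipschitz and that \eqref{step} holds for all $k\geq1$.
Then $\{x^k\}$ is bounded, and each of its accumulation points solves \eqref{opt}.
\end{theorem}

We obtain this theorem as a special case of Theorem \ref{main} below.

\section{Global Convergence within the Extended Stepsize Intervals}
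In this section, we first rewrite the stepsize rule as three inequalities and then prove convergence from them.
We assume \eqref{step} for all $k\geq1$.

\subsection{Inequalities Contained in the Stepsize Interval}
By \eqref{gd},
\begin{equation}\label{ratio}
  \|x^k-x^{k-1}\|=t_{k-1}\|g^{k-1}\|,\qquad
  t_{k-1}L_k=\frac{\|g^k-g^{k-1}\|}{\|g^{k-1}\|}.
\end{equation}
Put $w_k=ct_k\theta_k=ct_k^2/t_{k-1}$ for $k\geq1$.
The first entry of $u_{k+1}$ gives $t_{k+1}^2\leq(2/c+\theta_k)t_k^2$, that is,
\begin{equation}\label{growth}
  w_{k+1}\leq w_k+2t_k.
\end{equation}
The second entry of $u_k$ gives
$t_k^2\bigl(2t_{k-1}^2L_k^2-(c-2)\bigr)\leq t_{k-1}^2\bigl(1+\gamma_k/\|x^k-x^{k-1}\|^2\bigr)$,
whatever the sign of the left side.
Multiplying by $\|g^{k-1}\|^2$ and using \eqref{ratio}, we get
\begin{equation}\label{curv}
  t_k^2\left(2\|g^k\|^2-4\langle g^k,g^{k-1}\rangle+(4-c)\|g^{k-1}\|^2\right)\leq\|x^k-x^{k-1}\|^2+\gamma_k.
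\end{equation}
Finally, dividing $t_k\geq l_k$ by $t_{k-1}$ and using \eqref{ratio} and $c\leq3$, we get
\begin{equation}\label{lower}
  \theta_k\geq\min\left\{\sqrt{\frac23+\theta_{k-1}},\quad\frac{\delta\|g^{k-1}\|}{\sqrt2\,\|g^k-g^{k-1}\|}\right\}.
\end{equation}

\subsection{Proof of Global Convergence}
We measure the failure of optimality at $x$ by the Bregman distance
\[
  D(x)=f_*-f(x)-\langle\nabla f(x),x^*-x\rangle.
\]
The following standard observation justifies this choice.

\begin{lemma}\label{gap}
We have $D(x)\geq0$ for all $x$, and $D(x)>0$ if $\nabla f(x)\neq0$.
\end{lemma}
\begin{proof}
The function $h(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ is nonnegative by convexity, and $h(x^*)=D(x)$.
If $D(x)=0$, then $x^*$ minimizes $h$, so $0=\nabla h(x^*)=-\nabla f(x)$.
\end{proof}

Next, put $P_k=f(x^k)-f_*\geq0$ and consider the Lyapunov function of \cite{MM24},
\[
  E_k=\|x^k-x^*\|^2+\|x^k-x^{k-1}\|^2+w_kP_{k-1}.
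\]
We estimate it without discarding $D$.

\begin{lemma}\label{energy}
For all $k\geq1$,
\begin{equation}\label{descent}
  E_{k+1}+2t_kD(x^k)\leq E_k+\gamma_k.
\end{equation}
Consequently, $\{x^k\}$ is bounded and $\sum_{k=1}^\infty t_kD(x^k)<\infty$.
\end{lemma}
\begin{proof}
Since $x^{k-1}-x^k=t_{k-1}g^{k-1}$, convexity at $x^k$ and at $x^{k-1}$ gives
\[
  \langle g^k,g^{k-1}\rangle\leq\frac{P_{k-1}-P_k}{t_{k-1}}\leq\|g^{k-1}\|^2.
\]
We insert both bounds in \eqref{curv}, noting that $4-c>0$, and obtain
\begin{equation}\label{length}
  2t_k^2\|g^k\|^2+w_k(P_k-P_{k-1})\leq\|x^k-x^{k-1}\|^2+\gamma_k.
\end{equation}
By the definition of $D$, we have $\langle g^k,x^k-x^*\rangle=P_k+D(x^k)$.
Hence \eqref{gd}, \eqref{growth} and \eqref{length}, in this order, yield
\begin{align*}
  E_{k+1}+2t_kD(x^k)&=\|x^k-x^*\|^2+2t_k^2\|g^k\|^2+(w_{k+1}-2t_k)P_k\\
  &\leq\|x^k-x^*\|^2+2t_k^2\|g^k\|^2+w_kP_k\\
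  &\leq E_k+\gamma_k.
\end{align*}
Summation gives $\|x^{k+1}-x^*\|^2+2\sum_{i=1}^kt_iD(x^i)\leq E_1+\sum_{i=1}^\infty\gamma_i$, which proves the last two claims.
\end{proof}

These two lemmas suffice for the main theorem.

\begin{theorem}\label{main}
Assume that $\nabla f$ is continuous and that \eqref{step} holds for all $k\geq1$.
Then $\{x^k\}$ is bounded, and each of its accumulation points solves \eqref{opt}.
\end{theorem}
\begin{proof}
Boundedness is part of Lemma \ref{energy}.
Suppose that $\bar x$ is an accumulation point with $\nabla f(\bar x)\neq0$.
Then $D(\bar x)>0$ by Lemma \ref{gap}.
By continuity, there are $r,M>0$ such that $\|\nabla f(x)\|\leq MD(x)$ whenever $\|x-\bar x\|\leq r$.
Put
\[
  \rho_k=\|x^k-\bar x\|+M\sum_{i=k}^\infty t_iD(x^i).
\]
If $\rho_k\leq r$, then $\|x^{k+1}-x^k\|=t_k\|g^k\|\leq Mt_kD(x^k)$, and so $\rho_{k+1}\leq\rho_k$.
By Lemma \ref{energy}, a subsequence of $\{\rho_k\}$ tends to $0$.
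Therefore $\rho_k\to0$, and $x^k\to\bar x$.

It follows that $g^k\to\nabla f(\bar x)\neq0$, so the second entry in \eqref{lower} tends to $+\infty$.
Thus there is $K$ such that
\[
  \theta_k\geq\min\left\{\sqrt{2/3+\theta_{k-1}},\ 1\right\}\qquad(k\geq K).
\]
This gives first $\theta_k\geq1/3$ for $k\geq K$, and then $\theta_k\geq1$ for $k>K$.
Hence $t_k\geq t_K>0$ for $k\geq K$.
Since $D(x^k)\to D(\bar x)>0$, this contradicts $\sum_kt_kD(x^k)<\infty$.
So $\nabla f$ vanishes at every accumulation point, and such a point is a solution by convexity.
\end{proof}

A locally Lipschitz gradient is continuous, so Theorem \ref{known} is now proved for both intervals.
In fact, the gradient of a differentiable convex function is always continuous (Appendix \ref{facts}).

Although Theorem \ref{known} does not assert it, the whole sequence converges.
This follows from Opial's argument \cite{Opial}, used as in \cite{MM20}.

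\begin{corollary}\label{whole}
Under the assumptions of Theorem \ref{main}, $\{x^k\}$ converges to a solution of \eqref{opt}.
\end{corollary}
\begin{proof}
By \eqref{descent}, the nonnegative sequence $E_k+\sum_{i\geq k}\gamma_i$ is nonincreasing, so $E_k$ converges for every choice of the solution $x^*$.
Let $y$ and $z$ be accumulation points; both are solutions.
Taking $x^*=y$ and $x^*=z$ and subtracting, we see that $\|x^k-y\|^2-\|x^k-z\|^2$ converges.
Its limit is $-\|y-z\|^2$ along one subsequence and $\|y-z\|^2$ along another, so $y=z$.
A bounded sequence with only one accumulation point converges.
\end{proof}

\section{Comparison with Existing Convergence Proofs}
In this section, we describe what has been removed from the earlier proofs and what has been taken from other work.
Nothing here is needed for Section 3.

\paragraph{Steps that are removed}
The proofs in \cite{KY} and \cite[Section 3.1]{MM24} contain three steps that we do not need.
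\begin{enumerate}
  \item They invoke the cocoercivity inequality $D(x^k)\geq\|g^k\|^2/(2L)$, where $L$ is a Lipschitz constant on a ball \cite[Lemma 6]{KY}.
  This is a separate theorem, and its local form requires care.
  It can fail for functions that are convex and $L$-smooth only on a convex subset \cite{Drori}, which is remedied by taking $L$ on a larger set \cite[Fact 2.2]{OLLTP}.
  We use only Lemma \ref{gap}.
  \item They derive and sum the Lyapunov inequality twice, because $L$ becomes available only after boundedness is known.
  The function $D$ does not involve $L$, so one summation is enough.
  \item They bound all stepsizes from below by induction, distinguishing which entry of the minimum is active, for AdGD-2 at two consecutive iterations \cite[Lemmas 3 and 9]{KY}.
  We use $l_k$ only along a sequence converging to a nonstationary point, where the second entry in \eqref{lower} drops out.
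\end{enumerate}

If $\nabla f$ is locally Lipschitz and a uniform lower bound is wanted, it too has a short proof.
By Lemma \ref{energy}, there is $\tau>0$ with $\delta/(\sqrt2L_k)\geq\tau$ for all $k\geq1$.
Thus $t_k<\tau$ implies $\theta_k\geq\sqrt{2/3+\theta_{k-1}}>1/3$.
If $k\geq2$ and $t_k<\tau/3$, we obtain in turn $t_{k-1}<\tau$, $\theta_{k-1}>1/3$ and $\theta_k>1$.
Hence $t_k\geq\min\{t_{k-1},\tau/3\}$ for all $k\geq2$, and $\inf_kt_k>0$.
Then $D(x^k)\to0$ by Lemma \ref{energy}, so Lemma \ref{gap} gives a second way to finish the proof of Theorem \ref{known}.

\paragraph{Ideas that are borrowed}
Lemma \ref{energy} without the term $2t_kD(x^k)$ is due to \cite{MM24} for $\gamma_k=0$ and to \cite{KY} in general, and our computation is a rearrangement of theirs.
Treating both rules with one parameter follows \cite{LTP}, whose $q$ is our $c/2$.
The fact that two consecutive updates by the first entry of the minimum end with an increase of the stepsize appears in \cite{MM24,OLLTP}.
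Matsuda and Yamashita \cite{MY} also retain a convexity gap in the Lyapunov inequality, namely the one between consecutive iterates; they assume locally Lipschitz gradients and prove a uniform stepsize bound.
Trapping a sequence near an accumulation point by bounding the length of its remaining path is familiar from the analysis of descent methods for analytic functions \cite{AMA}.

The closest analyses without a uniform stepsize bound are \cite{OLLTP,OT}.
They cover proximal methods and give rates, but they rely on a H\"older constant and on rescaled stepsizes, and they do not include $\gamma_k$.
Our contribution is the observation that the summability of $t_kD(x^k)$ traps the sequence, after which continuity of $\nabla f$ finishes the proof.

\section{Conclusion and Perspective}
We proved the convergence theorem of Kagawa and Yamashita for both extended intervals from one Lyapunov inequality and the continuity of the gradient.
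The proof also shows that the iterates converge for every differentiable convex function with a minimizer.
This covers the two rules of \cite{MM24} and the projection of any trial stepsize, including the BB stepsize, onto $[l_k,u_k]$.

Like Theorem \ref{known}, our result gives no rate of convergence.
A natural next question is whether the argument carries over to proximal gradient methods.
There the objective is not differentiable, and Lemma \ref{gap} would need a replacement.

\appendix

\section{Standard Facts on Convex Functions}\label{facts}
Let $f\colon\mathbb{R}^d\to\mathbb{R}$ be convex and differentiable.
Convexity enters our proofs only through the gradient inequality \cite[Theorem 25.1]{Rock},
\[
  f(y)\geq f(x)+\langle\nabla f(x),y-x\rangle\qquad(x,y\in\mathbb{R}^d),
\]
which we call convexity at $x$.
Moreover, $\nabla f$ is continuous on $\mathbb{R}^d$ \cite[Corollary 25.5.1]{Rock}.
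We use this second fact only to note that the continuity assumption of Theorem \ref{main} holds automatically.

\begin{thebibliography}{99}

\bibitem{AMA}
P.-A. Absil, R. Mahony and B. Andrews,
Convergence of the iterates of descent methods for analytic cost functions,
\emph{SIAM Journal on Optimization} 16 (2005), 531--547.

\bibitem{Armijo}
L. Armijo,
Minimization of functions having Lipschitz continuous first partial derivatives,
\emph{Pacific Journal of Mathematics} 16 (1966), 1--3.

\bibitem{BB}
J. Barzilai and J. M. Borwein,
Two-point step size gradient methods,
\emph{IMA Journal of Numerical Analysis} 8 (1988), 141--148.

\bibitem{Drori}
Y. Drori,
On the properties of convex functions over open sets,
arXiv:1812.02419, 2018.

\bibitem{KY}
S. Kagawa and N. Yamashita,
Extension of the safeguarding stepsize interval in Adaptive Gradient Descent,
arXiv:2607.12478, 2026.

\bibitem{LTP}
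P. Latafat, A. Themelis and P. Patrinos,
On the convergence of adaptive first order methods: proximal gradient and alternating minimization algorithms,
\emph{Learning for Dynamics and Control Conference}, 2024. arXiv:2311.18431.

\bibitem{MM20}
Y. Malitsky and K. Mishchenko,
Adaptive gradient descent without descent,
\emph{International Conference on Machine Learning}, 2020. arXiv:1910.09529.

\bibitem{MM24}
Y. Malitsky and K. Mishchenko,
Adaptive proximal gradient method for convex optimization,
\emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2308.02261.

\bibitem{MY}
K. Matsuda and N. Yamashita,
Adaptive linesearch-free prox-linear method for convex composite optimization,
arXiv:2611.37007, 2026.

\bibitem{OLLTP}
K. Oikonomidis, E. Laude, P. Latafat, A. Themelis and P. Patrinos,
Adaptive proximal gradient methods are universal without approximation,
\emph{International Conference on Machine Learning}, 2024. arXiv:2402.06271.

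\bibitem{Opial}
Z. Opial,
Weak convergence of the sequence of successive approximations for nonexpansive mappings,
\emph{Bulletin of the American Mathematical Society} 73 (1967), 591--597.

\bibitem{OT}
H. Ou and A. Themelis,
Safeguarding adaptive methods: global convergence of Barzilai-Borwein and other stepsize choices,
arXiv:2404.09617, 2024.

\bibitem{Rock}
R. T. Rockafellar,
\emph{Convex Analysis},
Princeton University Press, 1970.

\end{thebibliography}

\end{document}
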